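\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\m}{\mathbf{m}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Algorithmic statistics and prediction without games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An experiment has produced a string $x$. Which strings should we expect
when it is repeated? One may take the elements of good models for $x$, or
the strings that are likely to belong to a random model that has produced
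$x$. Milovanov proved that these answers agree with logarithmic precision.
His proof rests on a covering game.

We give a direct proof (Theorem~\ref{main}). It constructs the required
model using only the pigeonhole principle and Markov's inequality, and
needs no covering argument. We also give a short proof of the extension to
several examples and restricted families of models
(Theorem~\ref{general}), where one explicit rule replaces the game.
\end{abstract}

\section{Introduction and notation}

Let $\BB^n$ be the set of $n$-bit strings. By a \emph{model} we mean a
non-empty subset of $\BB^n$, considered as a finite object. We write $C$
for plain Kolmogorov complexity and $\m$ for the discrete a priori
probability; logarithms are binary. We need only the following textbook
facts~\cite{SUV}. The function $\m$ can be computably approximated from
below, the sum of its values is at most $1$, and
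\begin{equation}\label{coding}
-\log \m(A)=C(A)+O(\log (C(A)+2)).
\end{equation}
An element $x$ of a model $A$ is determined by $A$ and its position in
$A$, so $C(x)\le C(A)+\log|A|+O(\log n)$. The loss incurred by this
description,
$$
\delta(x,A)=C(A)+\log|A|-C(x),
$$
is the \emph{optimality deficiency} of $A$.

Milovanov~\cite{Mil} defined two kinds of prediction, one through $\delta$
and one through $\m$, and proved that they are equivalent. The difficulty
is to pass from many models containing $x$ and $y$ to a single good one.
In~\cite{Mil} the models are grouped by complexity and size, and a model
is selected from one of the groups by a winning strategy in a covering
game. The existence of this strategy is derived from determinacy and a
probabilistic argument, and the strategy is then found by exhaustive
search. The game comes from Vereshchagin and
Vit\'anyi~\cite[Lemma~6]{VerVit}, who give an explicit strategy based on
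repeated greedy covering of dyadic blocks of moves; see
also~\cite[Section~6]{VerShen}.

Our observation is that the main theorem does not require us to select
one of the given models. We may average them and take the strings that
receive large weight. This is done in Subsection~\ref{sec:proof}, which
contains the whole proof of that theorem.

Selection is needed only for the extensions. They are proved in
Subsections~\ref{sec:restricted} and~\ref{sec:several}, again without a
game and without grouping the terms of a sum. At the end we answer the
open question of~\cite{Mil}. The results of~\cite[Section~3]{Mil} on
profiles of tuples are a separate topic and are not considered here.

\section{Prediction hierarchy}

\subsection{Algorithmic prediction}

The first approach accepts every string that shares a good model with $x$.

\begin{definition}
Let $x\in\BB^n$ and let $d$ be an integer. A string $y$ is in the
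\emph{algorithmic prediction $d$-neighborhood} of $x$ if some model
$A\ni x,y$ has $\delta(x,A)\le d$.
\end{definition}

Thus $y\in\BB^n$ is in this neighborhood exactly when $L(x,y)-C(x)\le d$,
where
$$
L(x,y)=\min_{A\ni x,y}\bigl(C(A)+\log|A|\bigr).
$$

\subsection{Probabilistic prediction}

In the second approach a model $A$ is drawn with probability $\m(A)$, and
then a string is drawn uniformly from $A$. Following~\cite{Mil}, we admit
only models of complexity at most $4n$. (For this restriction to make
sense, $n$ is assumed to exceed a suitable constant.) Given that the
string drawn is $x$, the probability that $A$ contains $y$ is
$$
p(y\cnd x)=\frac{S(x,y)}{S(x,x)},\qquad\text{where}\quad
S(x,y)=\sum_{\substack{A\ni x,y\\ C(A)\le 4n}}\frac{\m(A)}{|A|}.
$$

\begin{definition}
A string $y$ is in the \emph{probabilistic prediction $d$-neighborhood} of
$x$ if $p(y\cnd x)\ge 2^{-d}$.
\end{definition}

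\begin{theorem}[{\cite[Theorem 3]{Mil}}]\label{main}
For all $x\in\BB^n$ and all $d$:

\textup{(a)} the algorithmic prediction $d$-neighborhood of $x$ lies in
its probabilistic prediction $(d+O(\log n))$-neighborhood;

\textup{(b)} the probabilistic prediction $d$-neighborhood of $x$ lies in
its algorithmic prediction $(d+O(\log n))$-neighborhood.
\end{theorem}

\subsection{The proof of Theorem~\ref{main}}\label{sec:proof}

We combine two known devices. The first cuts $\m$ into slices according
to the binary digits of its total mass. Bauwens used it to estimate the
probability of non-stochastic strings (see~\cite[Section~2.4]{VerShen},
and~\cite{Vovk} for a recent use). The second replaces a measure by the
set of its heavy points~\cite[Proposition~2]{VerShen}. We apply the first
to models and the second to strings drawn from them.

\begin{lemma}\label{slice}
Let $x,y\in\BB^n$ and let $k\ge0$ be an integer. If
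$\sum_{A\ni x,y}\m(A)/|A|\ge 2^{-k}$, then some model $B\ni x,y$ satisfies
$$
C(B)+\log|B|\le k+O(\log(n+k)).
$$
\end{lemma}

\begin{proof}
Consider $\m$ as a measure on the finite set of all models, and let
$\Omega\le1$ be its total mass. Let $0=\m_0\le\m_1\le\dots$ be computable
rational approximations converging to $\m$. Let $\omega_i$ be the largest
multiple of $2^{-i}$ strictly below $\Omega$, and let $t_i$ be the first
$t$ for which $\m_t$ has mass at least $\omega_i$. Then
$0=t_0\le t_1\le\dots$, and $\m-\m_{t_i}$ has mass at most $2^{-i}$. So
the \emph{slice}
$$
\mu_i=\m_{t_{i+1}}-\m_{t_i}
$$
has mass at most $2^{-i}$. It can be computed from $n$ and the $i+1$
binary digits of $\omega_{i+1}$, since the first $i$ of them give
$\omega_i$.

The slices $\mu_0,\dots,\mu_k$ exhaust $\m$ except for mass at most
$2^{-k-1}$. Hence for some $i\le k$ we have
$$
\sum_{A\ni x,y}\frac{\mu_i(A)}{|A|}\ \ge\ \theta:=\frac{2^{-k-1}}{k+1}.
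$$
Let every model $A$ share its mass $\mu_i(A)$ equally among its elements,
and let $B$ consist of the strings that receive at least $\theta$ in total:
$$
B=\Bigl\{z\in\BB^n \Bigm| \sum_{A\ni z}\frac{\mu_i(A)}{|A|}\ge\theta\Bigr\}.
$$
Then $x,y\in B$. The mass shared is at most $2^{-i}$, so
$|B|\le 2^{-i}/\theta$, that is, $\log|B|\le k-i+\log(2k+2)$. As $B$ is
computable from $\mu_i$ and $k$, we have $C(B)\le i+O(\log(n+k))$. Add the
last two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $x,y\in\BB^n$ and let $A$ attain the minimum $L(x,y)$. Comparing $A$
with $\BB^n$, we get $C(A)\le L(x,y)\le n+O(\log n)\le 4n$. So $A$ occurs
in the sum $S(x,y)$, and~\eqref{coding} gives
$-\log S(x,y)\le L(x,y)+O(\log n)$. In particular,
$k=\lceil-\log S(x,y)\rceil$ is $O(n)$, and Lemma~\ref{slice} gives
$L(x,y)\le k+O(\log n)$. Thus
$$
-\log S(x,y)=L(x,y)+O(\log n).
$$
This holds also for $y=x$, and $L(x,x)=C(x)+O(\log n)$ (for the upper
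bound take the model $\{x\}$). Subtracting, we obtain
$$
-\log p(y\cnd x)=L(x,y)-C(x)+O(\log n),
$$
which gives both (a) and (b).
\end{proof}

\begin{remark}
Lemma~\ref{slice} puts no bound on the complexity of models. So the same
proof works if the bound $4n$ in the definition of $p$ is increased
arbitrarily, or omitted.
\end{remark}

\subsection{Sets of restricted type}\label{sec:restricted}

Suppose now that models must come from a given family. The set $B$ built
above may be outside it, so we need a substitute for Lemma~\ref{slice}.
With several examples in view, we state it for tuples. We write $A\ni u$,
and say that $A$ contains $u$, if all components of the tuple $u$ are
in~$A$.

The proof uses multiplicative weights, in the spirit of the potential
function for online set cover of Alon, Awerbuch, Azar, Buchbinder and
Naor~\cite{AAABN}. The idea of responding to each small increase of $\m$
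appears in the randomized strategy of~\cite[Lemma~5]{MSV}, devised for a
related theorem of Epstein and Levin. No result of these papers is used.

\begin{lemma}\label{select}
Let $\cF$ be a family of models enumerated by a program of length $s$. Let
$u\in(\BB^n)^r$, and let $l\ge1$ and $k\ge0$ be integers. If
$\sum_{A\in\cF,\,A\ni u}\m(A)/|A|^l\ge2^{-k}$, then some $H\in\cF$
contains $u$ and satisfies
$$
C(H)+l\log|H|\le k+O(s+\log(n+r+l+k)).
$$
\end{lemma}

\begin{proof}
Put $N=nr$ and $\lambda=(N+2)2^k$, and call $c(A)=|A|^l/\lambda$ the
\emph{cost} of $A$. By enumerating $\cF$ and approximating $\m$ from
below, generate a sequence of pairs $(A,\epsilon)$, with $A\in\cF$ and
rational $0<\epsilon\le1/\lambda$, in which the numbers paired with each
$A\in\cF$ add up to $\m(A)$. Give weight $1$ to each of the $2^N$ tuples
in $(\BB^n)^r$. When a pair $(A,\epsilon)$ arrives, look at the tuples
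contained in~$A$:
\begin{itemize}
\item if they carry at least $c(A)$ times the total weight, \emph{select}
$A$ and set their weights to zero;
\item otherwise multiply their weights by $1+\epsilon/c(A)$.
\end{itemize}
The total weight $W$ is multiplied by at most $1-c(A)\le e^{-c(A)}$ in the
first case, and by at most $1+\epsilon\le e^{\epsilon}$ in the second. The
sum of all $\epsilon$ is at most $1$, so at every moment
\begin{equation}\label{potential}
W\le 2^N e^{1-T},
\end{equation}
where $T$ is the total cost of the selections made so far.

Some selected set contains $u$. Otherwise every pair with $A\ni u$
multiplies the weight of $u$ by $1+\epsilon/c(A)\ge2^{\epsilon/c(A)}$
(note that $\epsilon/c(A)\le1$). These exponents add up to at least
$\lambda2^{-k}=N+2$, so the weight of $u$ eventually exceeds $2^Ne$,
contrary to~\eqref{potential}.

Let $H$ be the first selected set that contains $u$. Just before its
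selection $u$ has weight at least $1$, so $W\ge1$. Hence $T\le N+1$
by~\eqref{potential}, and $c(H)\le1$ by the selection rule. The selections
up to and including $H$ therefore cost at most $N+2$. Let
$j=\lfloor l\log|H|\rfloor$, and list the selected sets of cost at least
$2^j/\lambda$ as they appear. The position of $H$ in this list is at most
$(N+2)\lambda2^{-j}=(N+2)^22^{k-j}$. The list can be generated from
$n,r,l,k,j$ and the program for $\cF$, and $j\le nl$. Thus
$C(H)\le k-j+O(s+\log(n+r+l+k))$, as required.
\end{proof}

\subsection{Prediction for several examples}\label{sec:several}

Fix a decidable family $\cA$ of finite sets; from now on constants may
depend on it. Let $\cA^n$ consist of its non-empty members that are
subsets of $\BB^n$. The data is a tuple $\vec x=(x_1,\dots,x_l)$ of
$n$-bit strings, and the deficiency of $A\ni\vec x$ is
$C(A)+l\log|A|-C(\vec x)$. For a tuple $u$ put
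$$
L_\cA(u)=\min_{\substack{A\in\cA^n\\ A\ni u}}\bigl(C(A)+l\log|A|\bigr),
\qquad
S_\cA(u)=\sum_{\substack{A\in\cA^n,\ A\ni u\\ C(A)\le(l+3)n}}
\frac{\m(A)}{|A|^l}.
$$

\begin{definition}
Among the sets in $\cA^n$ that contain $\vec x$, take those whose
deficiency exceeds the smallest one by at most $d$. Their union is the
\emph{$\cA$-algorithmic prediction $d$-neighborhood} of $\vec x$. The
\emph{$\cA$-probabilistic prediction $d$-neighborhood} of $\vec x$ consists
of all $y$ with
$$
p_\cA(y\cnd\vec x):=S_\cA(\vec x,y)/S_\cA(\vec x)\ge2^{-d},
$$
where $0/0$ is read as $0$.
\end{definition}

\begin{theorem}[{\cite[Theorem 8]{Mil}}]\label{general}
For all $\vec x\in(\BB^n)^l$ and all $d$:

\textup{(a)} the $\cA$-algorithmic prediction $d$-neighborhood of $\vec x$
lies in its $\cA$-probabilistic prediction
$(d+O(\log(n+l)))$-neighborhood;

\textup{(b)} the $\cA$-probabilistic prediction $d$-neighborhood of
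$\vec x$ lies in its $\cA$-algorithmic prediction
$(d+O(\log(n+l)))$-neighborhood.
\end{theorem}

\begin{proof}
We may assume that some set in $\cA^n$ contains both $\vec x$ and $y$,
since otherwise $y$ is in none of the neighborhoods. Let $u$ be $\vec x$
or $(\vec x,y)$, and let $A$ attain the minimum $L_\cA(u)$. Let $A_0$ be
the first set of least cardinality among the sets in $\cA^n$ containing
$u$; it is computable from $u$. Since $|A|\ge|A_0|$, the choice of $A$
implies
\begin{equation}\label{small}
C(A)\le C(A_0)\le C(u)+O(1).
\end{equation}
The right-hand side is at most $(l+1)n+O(\log n)\le(l+3)n$. So $A$ occurs
in the sum $S_\cA(u)$, and~\eqref{coding} gives
$-\log S_\cA(u)\le L_\cA(u)+O(\log(n+l))$. In particular,
$k=\lceil-\log S_\cA(u)\rceil$ is $O(nl)$. Lemma~\ref{select}, with
$\cF=\cA^n$ and $s=O(\log n)$, gives $L_\cA(u)\le k+O(\log(n+l))$. Thus
$-\log S_\cA(u)=L_\cA(u)+O(\log(n+l))$ for both values of $u$, and
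$$
-\log p_\cA(y\cnd\vec x)=L_\cA(\vec x,y)-L_\cA(\vec x)+O(\log(n+l)).
$$
It remains to note that $y$ is in the $\cA$-algorithmic prediction
$d$-neighborhood exactly when $L_\cA(\vec x,y)-L_\cA(\vec x)\le d$.
\end{proof}

\begin{remark}
The case $l=1$ is \cite[Theorem~7]{Mil}. If in addition $\cA$ contains all
singletons, the smallest deficiency is $O(\log n)$ in absolute value, and
we get \cite[Theorem~6]{Mil}, where the algorithmic neighborhood is
defined by $\delta(x,A)\le d$. In particular, Lemma~\ref{select} alone
suffices for all four prediction theorems of~\cite{Mil}, including
Theorem~\ref{main}.
\end{remark}

\section*{An answer to an open question}

Corollary~5 of~\cite{Mil} compares the sum below with its largest term up
to a factor $2^{O(\log(n+r+M))}$. That paper asks whether $M$ can be
removed from the bound. It can.

\begin{corollary}
Let $u\in(\BB^n)^r$, and let $S$ be the sum of $\m(A)/|A|$ over all
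$A\in\cA^n$ with $A\ni u$ and $C(A)\le M$. If $S>0$, then some term of this
sum is at least $S\cdot2^{-O(\log(n+r))}$.
\end{corollary}

\begin{proof}
Let $A$ minimize $C(A)+\log|A|$ among all sets in $\cA^n$ containing $u$.
As in~\eqref{small}, $C(A)=O(nr)$. Either $A$ occurs in the sum, or
$M<C(A)=O(nr)$. In both cases $k=\lceil-\log S\rceil$ is $O(nr)$. Apply
Lemma~\ref{select} with $l=1$, taking $\cF=\cA^n$ in the first case and
$\cF=\{A'\in\cA^n\mid C(A')\le M\}$ in the second; here
$s=O(\log(n+r))$. We get $H\ni u$ with
$C(H)+\log|H|\le k+O(\log(n+r))$. In the first case replace $H$ by $A$,
which preserves this inequality. Now $H$ occurs in the sum and has
complexity $O(nr)$, so~\eqref{coding} finishes the proof.
\end{proof}

\end{document}
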